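# The Critical Learning Constant of a Single Sigmoidal Node Is Explicit and Can Be Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when on-line gradient descent with a fixed learning constant $\mu$ has a limiting distribution, without linearizing the updates. The network is one sigmoidal node with $d$ weights and no bias. It is trained on squared error from a nonzero teacher of the same form, with additive noise that has a positive density and finite moments. For smooth, rapidly decaying input densities that are positive at the origin, we find the exact critical value $\mu_c$. Below it the iterates converge in distribution. Above it their norm grows like $n^{1/3}$, while their direction converges to the teacher's with Gaussian fluctuations. For a logistic node with standard normal inputs and noise variance $\sigma^2$, a limiting distribution exists if and only if $(d-1)(1+20\sigma^2)\mu<120$. We also construct a two-weight example with sub-Gaussian inputs whose iterates diverge almost surely for every $\mu>0$. In that example, for small $\mu$, batch gradient descent converges from every initial point and the linearized process has a limiting distribution.

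## 1 INTRODUCTION

When a network is trained on independent examples with a fixed learning constant, its weights form a Markov process. Descriptions of their long-run fluctuations presuppose that this process has a limiting distribution. Mukherjee and Fine (1995) report that it does for a sigmoidal node with one parameter, by an application of Foster's criteria (Mukherjee, 1994) that they found intractable with more parameters. For general networks they linearize about the optimal weights and prove existence for the linearized process at all small learning constants. They leave open whether the original process behaves in the same way. Two lines of later work bear on this question.

The first establishes stationary distributions under a confining hypothesis. Examples are strong convexity (Dieuleveut, Durmus, Bach, 2020), dissipativity (Yu et al., 2021), coercivity (Azizian et al., 2024), and an assumed inward drift (Bianchi, Hachem, Schechtman, 2020; Zhang, Mao, Mukherjee, 2026). A sigmoidal node has a bounded loss whose gradient vanishes at infinity, so these results do not decide its behavior. Guarantees for learning a single node (Yehudai, Shamir, 2020; Frei, Cao, Gu, 2020) concern a finite number of steps. Yaida (2019) notes that cross-entropy training can fail to be stationary, and asks about other obstructions.

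The second lets the input dimension $d$ tend to infinity and derives differential equations for a few order parameters (Biehl, Schwarze, 1995; Saad, Solla, 1996). The closest earlier result is due to Biehl and Schwarze. For a noise-free error-function node with isotropic inputs, their equations have a diverging weight norm when $\mu d>\pi/\arcsin(1/3)$. Such equations describe finite rescaled times and do not settle recurrence at fixed $d$. Growth like $n^{1/3}$, driven by inputs near the decision boundary, has been derived for hard or sharply peaked targets (Kühn, Thelge, Rosenow, 2026; Lee et al., 2026). There the mean gradient itself pushes the weights outward.

We study the original process in fixed dimension, in a model where the mean gradient always moves the weights closer to the teacher. Under the assumptions of Section 2, the critical learning constant is inversely proportional to
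$$\kappa=\mathbb E\big[\,|X|^2 \,\big|\, w^0\cdot X=0\,\big],$$
the second moment of the input on the teacher's decision boundary. With one weight, $\kappa=0$, which recovers the one-parameter result. With two weights, $\kappa$ can be infinite even for sub-Gaussian inputs. Hence the existence theorem for the linearized process does not extend to the original one, however small the learning constant.

The mechanism is as follows. At large norm $r$, only inputs within about $1/r$ of the current decision boundary cause an appreciable update. Such an update is nearly orthogonal to the weight vector and lengthens it, an effect familiar from scale-invariant networks (Arora, Li, Lyu, 2019). The mean gradient shortens it, and the two effects have the same order in $r$. Meanwhile the boundary rotates toward the teacher's, so the balance on that one hyperplane decides the outcome. Our proofs use drift criteria in the manner of Foster and of Lamperti (1960), applied to the distance from a suitably chosen point on the teacher's axis.

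## 2 THE MODEL AND ITS DRIFT AT LARGE WEIGHTS

The training pairs are i.i.d. copies of $(X,Y)$, where $Y=\phi(w^0\cdot X)+Z$ and $w^0\in\mathbb R^d$ is nonzero. From a deterministic $W_0$, the iterates are
$$W_{n+1}=W_n+\mu\,[Y_{n+1}-\phi(W_n\cdot X_{n+1})]\,\phi'(W_n\cdot X_{n+1})\,X_{n+1}. \tag{1}$$
The letters $c,C$ denote positive constants that may change between occurrences. We assume the following throughout.

- The node function $\phi$ is odd and $C^2$, $\phi''$ is bounded, and $0<\phi'(t)\le Ce^{-c|t|}$. A constant added to $\phi$ cancels in (1), so the logistic function is included.
- The noise $Z$ is independent of $X$. It has mean zero, variance $\sigma^2$, finite moments of all orders, and a continuous positive density.
- The input $X$ has a continuous density $p$ with $p(0)>0$.

We use two decay conditions, of which the second implies the first.

**(H1)** $p(x)\le C(1+|x|)^{-d}(1+|w^0\cdot x|)^{-3}$.

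**(H2)** $p$ is $C^1$, and $p$ and $\nabla p$ decay faster than every power of $|x|$.

For a unit vector $\theta$, let $\langle f\rangle_\theta=\int_{\theta^\perp}f(y)p(y)\,dy$. When $d=1$ this means $f(0)p(0)$. Put $b=|w^0|$, $\theta^0=w^0/b$, and
$$p_0=\langle1\rangle_{\theta^0},\qquad \kappa=\langle|y|^2\rangle_{\theta^0}/p_0\in[0,\infty].$$
With integrals over the real line, let
$$I_0=\int\phi',\qquad I_1=\int t\phi\phi',\qquad I_2=\int\phi'^2,\qquad \beta=\int(\sigma^2+\phi^2)\phi'^2 .$$
The critical value will be
$$\mu_c=\frac{2I_1}{\beta\kappa}\in[0,\infty]. \tag{2}$$

Consider one step from $w=r\theta$, and let $\alpha$ be the angle between $\theta$ and $\theta^0$. Write
$$t=w\cdot X,\qquad s=w^0\cdot X,\qquad \rho=Z+\phi(s)-\phi(t).$$
The step is $\zeta=\mu\rho\phi'(t)X$. For a function $F$, put $\Delta F=F(w+\zeta)-F(w)$ and $DF=\mathbb E\Delta F$. Estimates as $r\to\infty$ are uniform in $\theta$.

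**Lemma 1** *Let $H$ be continuous, with $|H(t,x)|\,p(x)\le Ce^{-c|t|}(1+|x|)^{-d}$. Then*
$$r\,\mathbb EH(w\cdot X,X)\to\int\langle H(t,\cdot)\rangle_\theta\,dt\qquad(r\to\infty),$$
*and the limit is continuous in $\theta$.*

*Proof:* Substituting $x=y+t\theta/r$ with $y\in\theta^\perp$ gives
$$\mathbb EH(w\cdot X,X)=\frac1r\int\!\!\int_{\theta^\perp}H(t,y+t\theta/r)\,p(y+t\theta/r)\,dy\,dt. \tag{3}$$
Since $|x|\ge|y|$, the integrand is dominated by the integrable function $Ce^{-c|t|}(1+|y|)^{-d}$. Given $r_j\to\infty$ and $\theta_j\to\theta$, identify $\theta_j^\perp$ with $\theta^\perp$ by rotations tending to the identity, and apply dominated convergence. The same argument proves continuity, and compactness of the sphere gives uniformity. ∎

Our test functions are $V_K(w)=|w+Kw^0|^2$ for $K\in\mathbb R$, and $m(w)=w\cdot w^0$. For $0<L\le\infty$ define
$$\xi_{K,L}=2\mu\rho\phi'(t)(t+Ks)+\mu^2\rho^2\phi'(t)^2\min(|X|^2,L).$$
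Then $\Delta V_K=\xi_{K,\infty}\ge\xi_{K,L}$. With $s_y=w^0\cdot y$, set
$$a_L(\theta)=-2\mu I_1\langle1\rangle_\theta+\mu^2\big\langle(\beta+I_2\phi(s_y)^2)\min(|y|^2,L)\big\rangle_\theta,$$
$$T(\theta)=2\mu I_0\langle s_y\phi(s_y)\rangle_\theta .$$
We write $a$ for $a_\infty$. At the two poles $\pm\theta^0$ we have $s_y=0$, so
$$T(\pm\theta^0)=0,\qquad a(\pm\theta^0)=\mu p_0(\mu\beta\kappa-2I_1). \tag{4}$$

**Lemma 2** *Assume either (H1) and $L<\infty$, or (H2) and $L=\infty$. Then $a_L$ and $T$ are continuous, $T(\theta)\ge c\sin^2\alpha$, and*
$$r\,\mathbb E\xi_{K,L}=a_L(\theta)+KT(\theta)+o(1),\qquad \mathbb E\big(\xi_{K,L}^2+|\xi_{K,L}|^3\big)=O(1/r). \tag{5}$$
*Under (H2) we also have $\mathbb E|\zeta|^j=O(1/r)$ for every $j\ge1$. Moreover, with $\varepsilon(w)=r^{-2}\sin\alpha+r^{-3}$,*
$$Dm=\frac{T(\theta)}{2r}-\frac{\mu I_1b\langle1\rangle_\theta\cos\alpha}{r^2}+O(\varepsilon),\qquad \mathbb E(\Delta m)^2=O\Big(\frac{\sin^2\alpha}{r}+\frac1{r^3}\Big). \tag{6}$$

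*Proof:* Average over $Z$ and apply Lemma 1. The functions $t\phi'$, $\phi\phi'$ and $\phi\phi'^2$ are odd and integrate to zero, and the remaining terms are $a_L+KT$. The moment bounds follow from (3) and the exponential decay of $\phi'$.

On a small ball about the origin, $p\ge c$ and $s_y\phi(s_y)\ge cs_y^2$. The projection of $w^0$ on $\theta^\perp$ has length $b\sin\alpha$, so $T\ge c\sin^2\alpha$.

For (6), note that $\Delta m=\mu\rho\phi'(t)s$. In the coordinates of (3),
$$s=s_y+\frac{bt\cos\alpha}{r},\qquad |s_y|\le b|y|\sin\alpha,\qquad s\phi(s)=s_y\phi(s_y)+O\Big(\frac{|s_yt|}{r}+\frac{t^2}{r^2}\Big).$$
By (H2), for every $j$,
$$p(y+t\theta/r)=p(y)+O\big(|t|r^{-1}(1+|y|)^{-j}\big). \tag{7}$$
Substitution in (3) gives
$$\mathbb E[s\phi(s)\phi'(t)]=\frac{I_0\langle s_y\phi(s_y)\rangle_\theta}{r}+O(\varepsilon),\qquad \mathbb E[s\phi(t)\phi'(t)]=\frac{I_1b\langle1\rangle_\theta\cos\alpha}{r^2}+O(\varepsilon).$$
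Their difference is $Dm/\mu$. The bound on $\mathbb E(\Delta m)^2$ follows from $s^2\le C(|y|^2\sin^2\alpha+t^2/r^2)$. ∎

## 3 EXISTENCE AND NON-EXISTENCE OF A LIMITING DISTRIBUTION

Let $B_R$ be the closed ball of radius $R$ about the origin, and let $P$ be the transition kernel of (1).

**Lemma 3** *For each $R$ there is $c_R>0$ such that $P(w,\cdot)$ dominates $c_R$ times Lebesgue measure on $B_R$, for every $w\in B_R$.*

*Proof:* Restrict $X$ to an annulus $\delta\le|X|\le2\delta$ on which $p\ge c$. Write $\zeta=z\omega$ with $\omega=X/|X|$. Given $X$, the scalar $z$ is an affine function of $Z$. Its intercept is bounded, and its slope is bounded above and away from zero, uniformly in $w\in B_R$. The density of $(z,\omega)$ is therefore bounded below on $[-2R,2R]\times S^{d-1}$. In polar coordinates, $\zeta$ has density at least $c|\zeta|^{1-d}\ge c(2R)^{1-d}$ on $B_{2R}$. ∎

**Lemma 4** *Let $F$ be continuous, with $F(w)/|w|^2\to1$ as $|w|\to\infty$. Suppose that for all large $r$ we have $\Delta F\ge\xi$, where $\mathbb E\xi\ge c/r^2$ and $\mathbb E(\xi^2+|\xi|^3)\le C/r$. Then $|W_n|\to\infty$ almost surely, for every $W_0$.*

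*Proof:* Let $f(v)=1/\max(v,1)$. For $v\ge2$ and real $z$, considering $|z|\le v/2$ and $|z|>v/2$ separately gives
$$f(v+z)\le\frac1v-\frac z{v^2}+\frac{2z^2+8|z|^3}{v^3}.$$
Since $f$ is nonincreasing, $D(f\circ F)\le-cr^{-6}+Cr^{-7}\le0$ outside some ball $B_{R_0}$.

Fix $R\ge R_0$. By optional stopping, the probability of ever entering $B_R$ from a point $w$ outside it is at most $f(F(w))/\min_{B_R}(f\circ F)$. This is at most $1/2$ when $|w|$ is large. By Lemma 3, the process jumps from $B_R$ to such points with probability bounded away from zero. Each visit to $B_R$ is thus the last with probability bounded away from zero, so there are only finitely many visits. ∎

These lemmas give the threshold.

**Theorem 1** *Let $\mu_c$ be given by (2).*

1. *If (H2) holds and $0<\mu<\mu_c$, the process (1) has a unique stationary distribution. The law of $W_n$ converges to it in total variation, for every $W_0$.*
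2. *If (H1) holds and $\mu>\mu_c$, then $|W_n|\to\infty$ almost surely, for every $W_0$. In particular, there is no stationary distribution.*

*Proof:* For $v>0$ and $z\ge-v$,
$$0\le(v+z)^{3/2}-v^{3/2}-\tfrac32v^{1/2}z\le Cv^{-1/2}z^2.$$
Under (H2), it follows from (5) that for every fixed $K$,
$$D\big(V_K^{3/2}\big)=\tfrac32\,[a(\theta)+KT(\theta)]+o(1). \tag{8}$$

Let $\mu<\mu_c$. By (4), $a$ is negative near both poles. Away from the poles, $T$ is bounded below by a positive constant. So for a sufficiently negative $K$, the function $a+KT$ is negative on the whole sphere. Then $D(V_K^{3/2})\le-c$ outside a ball, and this drift is bounded on the ball.

By Lemma 3 the process is Lebesgue-irreducible and aperiodic, and balls are small sets. Under these conditions Foster's criterion gives positive Harris recurrence and convergence in total variation from every point (Meyn, Tweedie, 2009, Theorems 11.3.4 and 13.3.3).

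Now let $\mu>\mu_c$. By (4) and monotone convergence, $a_L(\pm\theta^0)>0$ for some finite $L$, even if $\kappa=\infty$. For a sufficiently large positive $K$, the function $a_L+KT$ is positive on the whole sphere. By (5), Lemma 4 applies with $F=V_K$ and $\xi=\xi_{K,L}$. ∎

Under (H2), $\mu_c$ is infinite when $d=1$, and is positive and finite when $d\ge2$. It does not depend on the length of $w^0$. For $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular,
$$\kappa=\operatorname{tr}\Sigma-\frac{|\Sigma w^0|^2}{w^0\cdot\Sigma w^0}.$$
For $\Sigma=I$ and $\phi(t)=\operatorname{erf}(t/\sqrt2)$, formula (2) becomes $(d-1)\mu_c=2/(\sigma^2+\frac2\pi\arcsin\frac13)$. As $\sigma\to0$ this tends to the constant of Biehl and Schwarze.

In the most common model we can also decide the case $\mu=\mu_c$.

**Theorem 2** *Let $X\sim\mathcal N(0,I_d)$. For $\phi=\tanh$, a limiting distribution exists if and only if*
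$$(d-1)(1+5\sigma^2)\,\mu<15/2.$$
*For the logistic function, it exists if and only if*
$$(d-1)(1+20\sigma^2)\,\mu<120.$$
*When the inequality fails, $|W_n|\to\infty$ almost surely, for every $W_0$.*

*Proof:* The logistic case reduces to the first by replacing $(W_n,w^0,Z,\mu)$ with $(W_n/2,\,w^0/2,\,2Z,\,\mu/16)$. For $\tanh$ we have $\kappa=d-1$ and
$$I_0=2,\qquad I_1=1,\qquad I_2=\tfrac43,\qquad \beta=\tfrac43\sigma^2+\tfrac4{15},\qquad \int t\phi\phi'^2=\tfrac13.$$
By Theorem 1, only the case $\mu=\mu_c$ with $d\ge2$ remains. Put $q=\cos\alpha$ and $I_4=\int t^2\phi'>0$.

In (3), the density and $|X|^2$ depend on $t$ only through $t^2/r^2$. Also
$$\phi(s)=\phi(s_y)+\frac{bqt}{r}\big(1+O(|y|\sin\alpha)\big)+O(t^2/r^2).$$
The quantities $\langle1\rangle_\theta$ and $\langle|y|^2\rangle_\theta$ do not depend on $\theta$, so their contributions to $a$ cancel at $\mu=\mu_c$. Expanding $\mathbb E\xi_{0,\infty}$ gives
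$$DV_0=\frac{4\mu^2}{3r}\langle\phi(s_y)^2|y|^2\rangle_\theta+\frac{2\mu bp_0q}{r^2}\Big(I_4-\frac{\mu(d-1)}3\Big)+O(\varepsilon). \tag{9}$$

For $N\ge I_4$, to be chosen below, define
$$k(q)=-\tfrac13\mu(d-1)q-N(1-q)^2,\qquad h=b\,r\,k(q),\qquad F=r^2+2h.$$
Regard $h$ as a function of $v=r^2$ and $m=brq$. Then $h_m=k'(q)$ and
$$h_v=O(r^{-1}),\quad h_{vv}=O(r^{-3}),\quad h_{vm}=O(r^{-2}),\quad h_{mm}=O(r^{-1}).$$
Apply Taylor's formula on the event $|\zeta|\le r/4$. The complementary event contributes $O(r^{-3})$, because $h$ is Lipschitz in $w$ and all moments of $\zeta$ are bounded. Using (5), (6) and (9), we obtain $Dh=k'(q)Dm+O(\varepsilon)$. Hence
$$DF=\frac{g(\theta)}r+\frac{2\mu bp_0}{r^2}\,q\,[I_4-2N(1-q)]+O(\varepsilon),$$
where
$$g(\theta)=\tfrac43\mu^2\langle\phi(s_y)^2|y|^2\rangle_\theta+4\mu k'(q)\langle s_y\phi(s_y)\rangle_\theta .$$

Let $g_0$ be the part of $g$ that does not involve $N$. For $y$ standard normal in $\mathbb R^{d-1}$ we have $\mathbb E[y_1^2|y|^2]=d+1$. So $g_0/(b\sin\alpha)^2$ is bounded, and at either pole it tends to
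$$\tfrac43\mu^2p_0[(d+1)-(d-1)]>0.$$
The remaining part satisfies $g-g_0\ge cN(1-q)\sin^2\alpha$. We can therefore fix $N$ so that $g\ge c\sin^2\alpha$ everywhere.

The polynomial $q[I_4-2N(1-q)]$ is positive at $q=\pm1$, so it is at least $c-C\sin\alpha$. Thus, for large $r$,
$$DF\ge\frac{c\sin^2\alpha}{r}+\frac{c-C\sin\alpha}{r^2}-\frac C{r^3}\ge\frac{c}{2r^2}.$$
Since $|\Delta F|\le|\Delta V_0|+C|\zeta|$, Lemma 4 applies with $\xi=\Delta F$. ∎

For instance, Mukherjee and Fine simulate a one-input node at values that include $\mu=\sigma^2=0.5$. At those values, a logistic node with $d$ standard normal inputs has a limiting distribution exactly when $d\le22$.

## 4 ASYMPTOTICS OF THE DIVERGING ITERATES

Above the threshold the algorithm loses the length of $w^0$ but recovers its direction. Let $\Pi$ be the orthogonal projection on $(w^0)^\perp$.

**Theorem 3** *Assume (H2) and $\mu>\mu_c$. For every $W_0$, almost surely,*
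$$\frac{|W_n|^3}{n}\to\gamma^3:=\tfrac32\mu p_0(\mu\beta\kappa-2I_1),\qquad \frac{W_n}{|W_n|}\to\theta^0 .$$
*Furthermore,*
$$\frac{\Pi W_n}{|W_n|^{1/2}}\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \frac{\mu\beta}{2I_0\phi'(0)\,b}\,I_{d-1}\Big).$$

*Proof:* Write $W_n=r_n\theta_n$ and $q_n=\cos\alpha_n$. By Theorem 1, $r_n\to\infty$. In the sums below, the finitely many terms with small $r_j$ contribute $O(1)$. Constants in pathwise estimates may depend on the path.

*The norm.* By (8), $D(V_K^{3/2})$ is bounded, so $\mathbb Er_n^3=O(n)$. By (5), the increment of $V_K^{3/2}$ has conditional variance at most $C(1+r_n)$, whose mean is $O(n^{1/3})$. The martingale strong law therefore gives
$$V_K(W_n)^{3/2}=\tfrac32\sum_{j<n}[a(\theta_j)+KT(\theta_j)]+o(n).$$
The left side is $O(n)$, and $V_1(W_n)/V_0(W_n)\to1$. Comparing $K=1$ with $K=0$ shows that
$$\frac1n\sum_{j<n}T(\theta_j)\to0,\qquad\text{and hence}\qquad\frac1n\sum_{j<n}\sin^2\alpha_j\to0. \tag{10}$$
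Since $a$ is continuous and has the same value at both poles, $r_n^3/n\to\frac32a(\theta^0)=\gamma^3$.

*The direction.* Let $M_n$ be the martingale part of $m_n=m(W_n)$, and let $S_n=\sum_{j<n}T(\theta_j)/r_j$. By (6), the sum of the conditional variances of $M$ is $O(S_n+\log n)$. Hence $M_n=o(S_n+\log n)$. Also by (6),
$$m_n=\tfrac12S_n+O(n^{1/3})+M_n.$$
As $|m_n|\le br_n$, we conclude that $S_n=O(n^{1/3})$ and $M_n=o(n^{1/3})$.

Since $T\ge0$, (6) now gives, for $k\le n$ and $k\to\infty$,
$$m_n\ge m_k-C(n^{1/3}-k^{1/3})-o(n^{1/3}).$$
Fix $\epsilon\in(0,1/2)$ and divide by $br_n$. There is $\delta>0$ such that, for all large $k$,
$$q_n>q_k-\epsilon\qquad\text{whenever }k\le n\le(1+\delta)k.$$
By (10), for all large $k$ the interval $[(1+\delta/2)k,(1+\delta)k]$ contains an index $k'$ with $|q_{k'}|\ge1-\epsilon$.

If $q_k\ge-1+2\epsilon$ at such a $k$, these two facts force $q_{k'}\ge1-\epsilon$. Repeating the argument from $k'$ shows that $q_n\ge1-2\epsilon$ for all $n\ge k'$. Since $\epsilon$ is arbitrary, either $q_n\to1$ or $q_n\to-1$.

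In the second case, (6) gives for large $n$
$$Dm(W_n)\ge\frac{c\sin^2\alpha_n}{r_n}+\frac{c-C\sin\alpha_n}{r_n^2}-\frac C{r_n^3}\ge0.$$
Then $m_n\ge M_n-O(1)=-o(n^{1/3})$, which contradicts $m_n\sim-b\gamma n^{1/3}$. So $\theta_n\to\theta^0$.

*The fluctuations.* We use the following case of Theorem 2.2 of Fabian (1968). Suppose
$$U_{n+1}=(I-n^{-2/3}P_n)U_n+n^{-1/2}\Phi_nN_n+n^{-5/6}E_n,$$
and that these conditions hold:

- $P_n,\Phi_n,E_n$ are determined by the past. They converge almost surely to a symmetric positive definite matrix $P_\infty$, a scalar $\Phi$, and $0$, respectively.
- The $N_n$ are martingale differences whose conditional covariances are uniformly bounded and converge almost surely to $\Sigma_\infty$.
- $\mathbb E[\,|N_n|^2;\ |N_n|^2\ge\epsilon n^{2/3}\,]\to0$ for every $\epsilon>0$.

Then $n^{1/6}U_n$ converges in distribution to $\mathcal N(0,Q)$, where $P_\infty Q+QP_\infty=\Phi^2\Sigma_\infty$.

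Let $u=\Pi w$ and $\Gamma=\langle yy^T\rangle_{\theta^0}$, which is positive definite on $(w^0)^\perp$. By (3) and (7),
$$\mathbb E\Pi\zeta=\frac{\mu I_0}{r}\langle\phi(s_y)\Pi y\rangle_\theta+O(r^{-2}).$$
On $\theta^\perp$ we have $s_y=-b\,(u\cdot\Pi y)/(r\cos\alpha)$. Write $\phi(s_y)=s_y\cdot(\phi(s_y)/s_y)$ and apply dominated convergence. As $r\to\infty$ and $\theta\to\theta^0$,
$$\mathbb E\Pi\zeta=-r^{-2}\big(\mu I_0\phi'(0)b\,\Gamma+o(1)\big)u+O(r^{-2}).$$
In the same limit, Lemma 1 gives $r\operatorname{Cov}(\Pi\zeta)\to\mu^2\beta\Gamma$.

Take $U_n=n^{-1/3}\Pi W_n$, and let $N_n$ be $(1+r_n)^{1/2}$ times the conditionally centered increment of $\Pi W_n$. The recursion then has Fabian's form, with $E_n=O(n^{-1/6})$ and
$$P_\infty=\gamma^{-2}\mu I_0\phi'(0)b\,\Gamma,\qquad \Phi=\gamma^{-1/2},\qquad\Sigma_\infty=\mu^2\beta\Gamma .$$
By Lemma 2, the conditional covariances are bounded and
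$$\mathbb E|N_n|^3\le C\,\mathbb E(1+r_n)^{1/2}=O(n^{1/6})=o(n^{1/3}),$$
which gives the third condition. The matrix $\Gamma$ cancels from the equation for $Q$, leaving
$$Q=\frac{\gamma\mu\beta}{2I_0\phi'(0)b}\,I_{d-1}.$$
The claim follows because $r_n\sim\gamma n^{1/3}$. ∎

## 5 COMPARING THE LINEARIZED AND THE ORIGINAL PROCESS

For a single node, the linearized process of Mukherjee and Fine is
$$\tilde W_{n+1}=\mathbf A_{n+1}\tilde W_n+\mathbf B_{n+1},\qquad \mathbf A=I-\mu(\mathbf G-Z\mathbf J),\qquad \mathbf B=\mu Z\phi'(s)X, \tag{11}$$
where $\mathbf G=\phi'(s)^2XX^T$ and $\mathbf J=\phi''(s)XX^T$. Their existence theorem requires finite moments, a positive definite $\mathbb E\mathbf G$, and bounded smooth hidden nodes. The following example meets these requirements.

Let $d\ge2$, and let $w^0$ be a nonzero multiple of the first coordinate vector. Take independent standard normal variables $G_0\in\mathbb R$ and $G_1\in\mathbb R^{d-1}$, and set
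$$X=\big(\ell(G_1)\,G_0,\ G_1\big),\qquad \ell(y)=(1+|y|^2)^{d/2}e^{-|y|^2/2}. \tag{12}$$
Since $\ell$ is bounded, $X$ is sub-Gaussian. Its density is
$$p_*(x_1,y)=(2\pi)^{-d/2}(1+|y|^2)^{-d/2}\exp\!\big(-x_1^2/(2\ell(y)^2)\big),$$
which is smooth, positive and bounded. Given $X_1=0$, however, the other coordinates have a Cauchy law.

**Theorem 4** *Let $d\ge2$ and $0<\epsilon\le1$. Let the input law be the mixture that gives weight $\epsilon$ to (12) and weight $1-\epsilon$ to $\mathcal N(0,I_d)$.*

1. *For all sufficiently small $\mu>0$, batch gradient descent on the expected loss converges to $w^0$ from every initial point.*
2. *For all sufficiently small $\mu>0$, the linearized process (11) has a unique limiting distribution, with finite variance.*
3. *For every $\mu>0$ and every $W_0$, including $W_0=w^0$, the on-line iterates (1) satisfy $|W_n|\to\infty$ almost surely. For an independent test input $X$, almost surely,*
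$$\liminf_{n\to\infty}\mathbb E_X\big[\phi(W_n\cdot X)-\phi(w^0\cdot X)\big]^2\ \ge\ \mathbb E\big[\phi(\infty)-|\phi(w^0\cdot X)|\big]^2>0 .$$
*This lower bound does not depend on $\mu$.*

*Proof:* For part 1 we use the standard monotonicity argument for a single node (see Yehudai, Shamir, 2020; Frei, Cao, Gu, 2020). The gradient of the expected loss is $\nabla\mathcal E=\mathbb E[(\phi(t)-\phi(s))\phi'(t)X]$. The continuous function
$$\Psi(w)=(w-w^0)\cdot\nabla\mathcal E=\mathbb E[(\phi(t)-\phi(s))(t-s)\phi'(t)]$$
is positive for $w\ne w^0$. By the Cauchy–Schwarz inequality, $|\nabla\mathcal E|^2\le C_0\Psi$ with $C_0=\|\phi'\|_\infty^2\,\mathbb E|X|^2$. For $\mu<2/C_0$, each batch step therefore decreases $|w-w^0|^2$ by at least $\mu(2-\mu C_0)\Psi(w)$. The iterates stay bounded and $\Psi$ tends to zero along them, so they converge to $w^0$.

For part 2, $\mathbb E\mathbf G$ is positive definite, so
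$$\mathbb E\mathbf A^2=I-2\mu\,\mathbb E\mathbf G+\mu^2\,\mathbb E(\mathbf G^2+\sigma^2\mathbf J^2) \tag{13}$$
has norm less than one for small $\mu$. Since $\mathbf A$ is symmetric, products of independent copies contract geometrically in mean square. The initial condition is forgotten, and the limiting law is that of the $L^2$-convergent series $\sum_j\mathbf A_1\cdots\mathbf A_{j-1}\mathbf B_j$.

For part 3, boundedness of $\ell$ gives $p_*(x_1,y)\le C(1+|y|^2)^{-d/2}e^{-cx_1^2}$, so the mixture satisfies (H1). Moreover,
$$\int_{\mathbb R^{d-1}}|y|^2p_*(0,y)\,dy=\infty.$$
Thus $\kappa=\infty$ and $\mu_c=0$, and Theorem 1 gives divergence. As $r\to\infty$, $|\phi(w\cdot X)|\to\phi(\infty)$ in probability, uniformly in $\theta$. The error bound follows from $|\phi(t)-\phi(s)|\ge\big||\phi(t)|-|\phi(s)|\big|$ and bounded convergence. ∎

The two processes can also disagree with exactly normal inputs. Take $\phi=\tanh$, $X\sim\mathcal N(0,I_d)$ with $d\ge2$, and any $\mu<2/(d+2)$. Choose $\sigma$ so large that the inequality of Theorem 2 fails. Then (1) diverges for every nonzero $w^0$. As $w^0\to0$, however, (13) tends to $[1-2\mu+(d+2)\mu^2]I$, which has norm less than one. So (11) has a limiting distribution for all small $w^0$.

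Our results concern a single node without bias, and the case $\mu=\mu_c$ is settled only in the setting of Theorem 2. We have not estimated the time needed to escape, which may be extremely long for small $\mu$. There is thus no conflict with diffusion approximations over finite time intervals (Bucklew, Kurtz, Sethares, 1993). Within this scope, there are two conclusions.

1. Under (H2), the one-parameter existence result extends to any number of weights for $\mu<2I_1/(\beta\kappa)$, and fails for every larger $\mu$.
2. The hypotheses of the linearized existence theorem guarantee no positive learning constant for the original process. This is so with two weights, a loss with a single critical point, and inputs arbitrarily close to normal in total variation.
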